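# Sparse Approximation and Agnostic Learning of Intersections of Halfspaces under the Uniform Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that an intersection of $s$ halfspaces over $\{-1,1\}^n$ can be approximated, to any constant squared error, by a linear combination of $s^{O(\log\log s)}$ waves $e^{\mathrm i\xi\cdot x}$. Mansour proved this bound for DNF, with parities in place of waves. For halfspaces $n^{\Omega(\log s)}$ parities may be needed. As a consequence, intersections of halfspaces are agnostically learnable with queries, to constant excess error, in time $\mathrm{poly}(n)\,s^{O(\log\log s)}$. The previous bound was $n^{O(\log s)}$.

For halfspaces with small integer weights, such as majorities, we prove a second bound that remains nontrivial at exponentially small error. It gives agnostic learning to inverse polynomial error in time $\exp((\log n)^{O(\log\log n)})$. It also shows that an AND of exponentially many majorities has exponentially small correlation with inner product.

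## 1 INTRODUCTION

Mansour [Man95] showed that $s^{O(\log\log s)}$ parities suffice to approximate an $s$-term DNF to constant error. Queries can find these parities [KM93], so the $n^{O(\log s)}$ cost of estimating all low degree coefficients is avoided. The same structure gives agnostic learning, where the labels are arbitrary [GKK08]. For DNF, polynomial time is now known by other methods, both without noise [Jac97] and agnostically at constant error [Ghe26].

A clause is a halfspace with weights in $\{-1,0,1\}$, so the complement of a DNF is an intersection of halfspaces. The degree bound in Mansour's proof has a counterpart for this larger class. After work on the Gaussian case [Naz03, KOS08] and on regular halfspaces [HKM12], Kane [Kan14] proved that every intersection of $s$ halfspaces is concentrated on degree $O(\log s/\varepsilon^2)$. This gives agnostic learning in time $n^{O(\log s/\varepsilon^2)}$. As far as we know it has remained the best bound on the cube for polynomially many halfspaces, even with queries. It is trivial when $\varepsilon\le n^{-1/2}$.

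Under the Gaussian distribution, queries give time $\mathrm{poly}(n)2^{\mathrm{poly}(\log s/\varepsilon)}$ [DKK+24]. Under arbitrary distributions, subexponential algorithms are known for a few halfspaces [APS26] and, agnostically, for somewhat fewer than $n^2$ of them [Sub26].

We ask whether the sparsity bound also extends to halfspaces. With parities it does not (Appendix A). We show that it does once parities are replaced by waves, that is, once the frequencies may be real. There are two theorems.

- For arbitrary weights and constant error, $s^{O(\log\log s)}$ waves suffice, independently of $n$.
- For integer weights bounded by $W$ and any error $\varepsilon$, the number of waves is at most $\exp\big(W^{O(1)}\log(ns/\varepsilon)^{O(\log\log n)}\big)$.

The second theorem cannot come from a degree bound, since one majority already needs degree $\Omega(1/\varepsilon^2)$. Its main ingredient is geometric. At all but an exponentially small fraction of the cube, either some constraint is violated or the normals of the nearly tight constraints lie close to a subspace of low dimension.

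We do not know whether the restriction on weights can be removed from the second theorem. We also do not improve Mansour's bound for DNF itself.

Several tools are borrowed. The division into large and small sets, and the use of restrictions for small sets, follow [Man95]. Section 4 adapts Razborov's proof [Raz95] of Håstad's switching lemma [Has86]. The bucketing in Section 6 follows [OST22]. Section 7 uses a Lindeberg argument for soft maxima, as in [CCK13], and a change of variables in the spirit of [Naz03] and of the Alexandrov maximum principle. The algorithm is a query version of a method for learning matrix product states [CPF+10, BBK+24], combined with the booster of [KK09]. Our contribution is the two approximation theorems.

Section 2 fixes notation. Section 3 states the results and derives them from five lemmas, which are proved in Sections 4 to 8. Appendix A gives lower bounds.

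## 2 NOTATION

Logarithms are natural. Throughout, $s\ge3$ and $0<\varepsilon,\delta<1/2$. Implied constants, and constants called $C,C_0,\dots$, are absolute.

### 2.1 FOURIER LEVELS AND RESTRICTIONS

The input $x$ is uniform on $\{-1,1\}^n$, and $\|f\|^2=E|f|^2$. We say that $g$ *$\varepsilon$-approximates* $f$ if $\|f-g\|^2\le\varepsilon$. Write $f=\sum_S\hat f(S)x^S$. The parts of this sum with $|S|=k$ and $|S|\le k$ are $f^{=k}$ and $f^{\le k}$.

A random restriction with parameter $p$ leaves each variable *live* with probability $p$, and otherwise fixes it to a uniform sign.

### 2.2 WAVES

A *wave* is a function $e_\xi(x)=e^{\mathrm i\xi\cdot x}$ with $\xi\in\mathbb R^n$. The *wave norm* of a function on the cube is
$$\|g\|_{\rm w}=\inf\Big\{\sum_r|c_r| : g=\sum_r c_re_{\xi_r}\Big\}.$$
This is an analogue of Barron's norm [Bar93]. Its approximate version is called phase weight in [Sub26].

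Every parity is a wave times a constant of modulus one, and $\|gh\|_{\rm w}\le\|g\|_{\rm w}\|h\|_{\rm w}$. If $a$ and $v$ are integral, the indicator of $a\cdot x=v$ equals $\int_0^1e^{2\pi\mathrm i z(a\cdot x-v)}dz$, so its wave norm is at most one.

Sampling terms with probability proportional to $|c_r|$ and computing the variance gives the following standard fact. It lets us state all bounds in terms of the norm.

**Claim 2.1** *If $\|g\|_{\rm w}\le M$ with $M\ge1$, then a combination of $O(M^2/\varepsilon)$ waves $\varepsilon$-approximates $g$.*

### 2.3 HARD AND SOFT INTERSECTIONS

An *intersection of $s$ halfspaces* is the $\{0,1\}$-valued indicator of $\ell_1(x),\dots,\ell_s(x)\le0$, where $\ell_j(x)=a_j\cdot x-\theta_j$. It has *weight $W$* if every $a_j$ has integer entries in $[-W,W]$.

**Theorem 2.2 ([Kan14])** *An intersection $f$ of $s$ halfspaces in $n$ variables has average sensitivity $O(\sqrt{n\log s})$, and noise sensitivity $O(\sqrt{p\log s})$ at noise rate $p$. In particular $\|f-f^{\le k}\|^2=O(\sqrt{\log s/k})$.*

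A *soft intersection of width $B\ge1$* is a function on $\mathbb R^n$ of the form
$$F=e^{-H},\qquad H(x)=\sum_j e^{w_j\cdot x+c_j},$$
with at most $2^B$ terms and $\|w_j\|_2\le B$ for all $j$.

### 2.4 LEARNING MODEL

The learner may query an arbitrary function $y:\{-1,1\}^n\to\{-1,1\}$. It *agnostically learns* a class to excess error $\varepsilon$ if, with probability $1-\delta$, it outputs a circuit $h$ such that
$$\Pr[h\ne y]\le\Pr[2f-1\ne y]+\varepsilon$$
for every $f$ in the class. The circuit makes no queries. We omit factors of $\log(1/\delta)$ from running times.

## 3 THE MAIN RESULTS

**Theorem 3.1** *Every intersection of $s$ halfspaces is $\varepsilon$-approximated by a function $g$ with*
$$\|g\|_{\rm w}\le(\log s/\varepsilon)^{O(\log s/\varepsilon^2)}.$$

**Theorem 3.2** *Let $f$ be an intersection of $s$ halfspaces of weight $W$, and let $L=\lceil C_0\log(nsW/\varepsilon)\rceil$. For every integer $t\ge1$, $f$ is $\varepsilon$-approximated by a function $g$ with*
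$$\log\|g\|_{\rm w}\le\big(W\,L^t\,n^{(5/6)^t}\big)^{C}.$$
*In particular, one can achieve $\log\|g\|_{\rm w}\le W^{O(1)}L^{O(\log\log n)}$.*

Both proofs pass through soft intersections. The next two lemmas treat their large and small sets.

**Lemma 3.3** *A soft intersection $F$ of width $B$ satisfies $\|F-F^{\le k}\|\le\delta$ for some $k=O((B+\log\frac1\delta)^9)$.*

**Lemma 3.4** *For a soft intersection $F$ of width $B$ and any $k\ge1$, there is a $g$ with $\|F^{\le k}-g\|\le\delta$ and $\|g\|_{\rm w}\le(kB/\delta)^{O(k)}$.*

At moderate error, one soft intersection is enough.

**Lemma 3.5** *Every intersection of $s$ halfspaces is $\varepsilon$-approximated by a soft intersection of width $(\log s/\varepsilon)^{O(1)}$.*

**Proof of Theorem 3.1:** By Theorem 2.2, choose $k=O(\log s/\varepsilon^2)$ with $\|f-f^{\le k}\|\le\sqrt\varepsilon/3$. Lemma 3.5 gives a soft $F$ with
$$\|f^{\le k}-F^{\le k}\|\le\|f-F\|\le\sqrt\varepsilon/3.$$
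Apply Lemma 3.4 with $\delta=\sqrt\varepsilon/3$. $\Box$

At small error, the points close to the boundary cannot be ignored. We handle them by reading a few of the linear forms exactly. The following lemma shows that a few will suffice.

**Lemma 3.6** *Consider at most $s$ constraints $\ell_j$ of weight $W$, with $L$ and $t$ as in Theorem 3.2. Put*
$$r=(5L)^t,\qquad R=W(5L)^{42t}n^{(5/6)^t}.$$
*For each $\eta\ge1$, the following holds with probability at least $1-e^{-L}$. Either some $\ell_j(x)$ is positive, or the vectors $\{a_j:\ell_j(x)\ge-\eta\}$ all lie within distance $R\eta$ of one subspace of dimension at most $r$.*

**Proof of Theorem 3.2:** We may take $\theta_j\in\mathbb Z+\frac12$, with $\frac12\le|\ell_j|\le2nW+\frac12$ on the cube. Set $T=rL^2$ and $B=16TR$.

Consider the following randomized procedure on input $x$. It keeps a subspace $U$, initially zero, and runs for at most $T$ rounds. In each round let
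$$d_j=\max(1,\mathrm{dist}(a_j,U)),\qquad h_j=\exp\big(T+B\ell_j(x)/d_j\big).$$
Each index $j$ *rings* independently with probability $1-e^{-h_j}$. If none rings, accept. Otherwise take the first index $j$ that rings and read $a_j\cdot x$. If $\ell_j(x)>0$, reject. If not, add $a_j$ to $U$ and continue. Reject if all $T$ rounds are used up. Let $A(x)$ be the probability of acceptance.

*The function $A$ is close to $f$.* A *misfire* occurs when an index with $\ell_j>0$ stays silent, or an index with $\ell_j\le-2Td_j/B$ rings. The probability of any misfire is at most $Tse^{-T}$.

Apply Lemma 3.6 to every prefix of the list of constraints, and to each of $\eta=1,2,4,\dots,2^{L-1}$. All its conclusions hold outside a set of measure $sLe^{-L}$. Fix $x$ outside that set and a run without misfires. Let $j^*$ be the first violated index, or $s+1$ if there is none. Every selected index is at most $j^*$. Hence the answer is correct unless $T$ indices smaller than $j^*$ are selected.

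Suppose this happens. Each selected index has $d_j>8R|\ell_j(x)|>1$, so $d_j$ is the true distance to $U$. For some $\eta$ on our list, $rL$ of these indices have $|\ell_j(x)|\in[\eta/2,\eta]$. Their normals span a parallelepiped of volume at least $(4R\eta)^{rL}$.

By Lemma 3.6 for the prefix before $j^*$, each of these normals is a sum $a'+a''$. Here $a'$ lies in a common subspace of dimension at most $r$, $\|a'\|_2\le W\sqrt n$, and $\|a''\|_2\le R\eta$. Expand their exterior product. Terms with more than $r$ factors $a'$ vanish, so the volume is at most $(2R\eta)^{rL}(W\sqrt n)^r$. This forces $2^L\le W\sqrt n$, which is false. Therefore
$$\|f-A\|^2\le E|f-A|\le sLe^{-L}+Tse^{-T}\le\varepsilon/4.$$

*The function $A$ is close to a function of small wave norm.* Write $A$ as a sum over accepting transcripts, where a transcript lists the selected indices and the values read. There are at most $e^{LT}$ of them. The indicator that $x$ has the listed values has wave norm at most one.

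On the inputs with these values, the projection of $x$ on the subspace $U$ of each round is constant. There $B\ell_j/d_j$ agrees with an affine function whose gradient has norm at most $B$. The probability that $j$ rings first is
$$\exp\Big(-\sum_{j'<j}h_{j'}\Big)-\exp\Big(-\sum_{j'\le j}h_{j'}\Big),$$
and the probability that nothing rings is $\exp(-\sum_jh_j)$. The product over the rounds is thus a signed sum of at most $2^T$ soft intersections. Each has at most $Ts\le2^B$ terms, so it has width $B$.

Hence $A$ is a signed sum of at most $N=e^{2LT}$ products of such an indicator and a soft intersection. By Lemmas 3.3 and 3.4, each soft intersection is within $\sqrt\varepsilon/(2N)$ of a function of wave norm $\exp(B^{O(1)})$. Substituting these gives $g$ with $\|A-g\|\le\sqrt\varepsilon/2$ and $\log\|g\|_{\rm w}\le B^{O(1)}$. $\Box$

The learning results use the following procedure.

**Lemma 3.7** *Given queries to $y$ and $0<\gamma<1$, one can find in time $\mathrm{poly}(n,1/\gamma)$, with probability $1-\delta$, a circuit $h$ with the following property. There is a function $\omega$ with values in $[0,1]$, equal to $1$ wherever $h\ne y$, such that $E[\omega yh]\ge-\gamma$ and $|E[\omega y\,e_\xi]|\le\gamma$ for every $\xi$.*

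For this $\omega$ and any functions $f,g$, we have
$$|E[\omega yf]|\le\|f-g\|+\gamma\|g\|_{\rm w}.\tag{1}$$

**Corollary 3.8** *For constant $\varepsilon$, intersections of $s$ halfspaces are agnostically learnable with queries in time $\mathrm{poly}(n)\,s^{O(\log\log s)}$. This is polynomial when $\log s=O(\log n/\log\log n)$.*

**Proof:** The quantity $y(2f-1-h)$ can be positive only where $h\ne y$, and there $\omega=1$. So the excess error of $h$ over $f$ is
$$\tfrac12E[y(2f-1-h)]\le\tfrac12E[\omega y(2f-1-h)]\le\|f-g\|+\gamma(\|g\|_{\rm w}+1).$$
Use Theorem 3.1 with error $\varepsilon^2/4$. Take $\gamma=\varepsilon/(2M+2)$, where $M$ is the resulting bound on $\|g\|_{\rm w}$. $\Box$

A *vote of size $S$* is a function $\mathrm{sign}(c_0+\sum_mc_mf_m)$, where the $c_m$ are integers, $\sum_{m\ge0}|c_m|\le S$, and the argument is never zero. An OR or a majority of $m$ functions is a vote of size $O(m)$.

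**Corollary 3.9** *Let $s,S,1/\varepsilon\le n^{O(1)}$ and $W\le(\log n)^{O(1)}$. In time $\exp((\log n)^{O(\log\log n)})$, using queries, one can agnostically learn intersections of $s$ halfspaces of weight $W$ to excess error $\varepsilon$. In the same time one can learn any vote of size $S$ of such intersections to error $\varepsilon$.*

**Proof:** The first claim follows as above, from Theorem 3.2. If $y$ is a vote, then $y(c_0+\sum c_mf_m)\ge1$ everywhere. Hence
$$\Pr[h\ne y]\le E\omega\le E\Big[\omega y\Big(c_0+\sum_mc_mf_m\Big)\Big].$$
Bound each term by (1), using Theorem 3.2 with error $(\varepsilon/2S)^2$. $\Box$

For even $n$, let $\mathrm{IP}$ be the $\pm1$-valued inner product modulo 2 of the two halves of the input.

**Corollary 3.10** *There is a $c>0$ such that, for large $n$, every intersection $f$ of at most $2^{n^c}$ halfspaces of weight $n^c$ has $|E[f\cdot\mathrm{IP}]|\le2^{-n^c}$. Any vote of such intersections that computes $\mathrm{IP}$ has size at least $2^{n^c}$.*

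**Proof:** As a matrix indexed by the two halves, $\mathrm{IP}$ is a Hadamard matrix and a wave has rank one. So $|E[e_\xi\,\mathrm{IP}]|\le2^{-n/4}$.

Apply Theorem 3.2 with $\varepsilon=2^{-4n^c}$ and a constant $t$ such that $C(5/6)^t\le1/4$. For small $c$ it gives $\|g\|_{\rm w}\le e^{\sqrt n}$. The correlation is then at most $2^{-2n^c}+e^{\sqrt n}2^{-n/4}$. The second claim follows from $1\le E[\mathrm{IP}\cdot(c_0+\sum c_mf_m)]$. $\Box$

## 4 THE DEGREE OF A SOFT INTERSECTION

The plan is to apply a random restriction and then read the variables of large weight. We stop when the remaining variation of $H$ is small enough for a Taylor expansion.

**Proof of Lemma 3.3:** Let $m\ge\max(B,10)$ be an integer, and put
$$\kappa=\frac1{100m},\qquad D=(B/\kappa)^2,\qquad p=\frac1{1000D}.$$
Variable $i$ is *heavy* for term $j$ if $|w_{ji}|>\kappa$, and *light* otherwise. Each term has at most $D$ heavy variables. For a restriction $\rho$ define
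$$g_j(\rho)=\exp\Big(c_j+\sum_{i\text{ fixed}}w_{ji}\rho_i+\sum_{i\text{ live, heavy for }j}|w_{ji}|\Big),\qquad G(\rho)=\sum_jg_j(\rho).$$
A term is *open* if it has a live heavy variable.

Start from a random restriction $\rho_1$ with parameter $p$, and a uniform input $x$ extending it. At step $t$, stop if the open terms contribute at most $G(\rho_t)/10$. Otherwise choose an open term $j_t$ with probability proportional to $g_j(\rho_t)$. Fix the set $A_t$ of its live heavy variables according to $x$, obtaining $\rho_{t+1}$. The process *fails* when $m$ variables have been read. In that case truncate the last set so that the total is exactly $m$.

*Failure is unlikely.* For a failing run, let $\rho^*$ extend $\rho_1$ by giving each $i\in A_t$ the sign of $w_{j_ti}$. Let $\rho_t^*$ be $\rho^*$ with the values of $x$ restored on $A_1,\dots,A_{t-1}$.

Passing from $\rho_t$ to $\rho_t^*$ fixes at most $m$ variables. Fixing a heavy variable never increases $g_j$, and fixing a light one changes it by a factor of at most $e^\kappa$. The heavy variables of $j_t$ that get fixed receive their maximizing signs. So $G(\rho_t^*)\le eG(\rho_t)$ and $g_{j_t}(\rho_t^*)\ge g_{j_t}(\rho_t)/e$. The probability of choosing $j_t$ is therefore at most
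$$10e^2\,g_{j_t}(\rho_t^*)/G(\rho_t^*).$$
Also $\Pr[\rho_1]=(2p/(1-p))^m\Pr[\rho^*]$, and the values read have probability $2^{-m}$.

Fix $\rho^*$ and sum over the runs that produce it. There are at most $2^m$ sequences of sizes $|A_t|$. The restriction $\rho_t^*$ is determined by $\rho^*$ and the earlier steps, so the ratios $g_{j_t}(\rho_t^*)/G(\rho_t^*)$ sum to at most one over $j_t$. Given $j_t$, there are at most $(2D)^{|A_t|}$ choices of $A_t$ and its values. The probability of failure is at most
$$\big(40e^2pD/(1-p)\big)^m\le2^{-m}.$$

*A stopped run has a good polynomial.* Suppose the process stops at $\rho$. Term $j$ then equals $g_j(\rho)\phi_je^{\Delta_j}$. Here $\phi_j\in(0,1]$ depends on the live heavy variables, and is $1$ unless $j$ is open. The function $\Delta_j$ is the sum of $w_{ji}x_i$ over the live light variables. Put $\Delta=\max_j|\Delta_j|$ and
$$\Psi(z)=\exp\Big(-\sum_jg_j(\rho)\big(1+z(\phi_j-1)\big)e^{z\Delta_j}\Big).$$
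Then $\Psi(1)=F(x)$, and the coefficient of $z^q$ has degree at most $qD$ in $x$.

If $|z|\le2$ and $|z|\Delta\le1/5$, the real part of the sum is at least
$$G(\rho)\big(e^{-1/5}\cos\tfrac15-\tfrac15e^{1/5}\big)>0.$$
So $|\Psi(z)|\le1$ there, and the coefficient of $z^q$ has modulus at most $\max(1/2,5\Delta)^q$. Let $P$ be the sum of the coefficients with $q\le m$. Then $|F-P|\le2^{-m}$ if $\Delta\le1/10$, and $|F-P|\le(m+2)e^{5m\Delta}$ always.

Let $\Delta_j^0$ be the light sum at the start of the process. Then $|\Delta_j-\Delta_j^0|\le m\kappa$, and
$$Ee^{\pm\Delta_j^0/\kappa}=\prod_{i\text{ light}}\big(1+p(\cosh(w_{ji}/\kappa)-1)\big)\le e^{pB^2/\kappa^2}\le2.$$
It follows that $Ee^{100m\Delta}\le e^m2^{B+2}\le e^{3m}$, and so $E[1_{\Delta>1/10}\,e^{10m\Delta}]\le e^{-6m}$.

Use $P$ on stopped runs and zero on failed runs. For fixed $\rho_1$ and fixed coins, this is a polynomial of degree at most $2mD$. Its expected squared error is at most $3\cdot2^{-m}$.

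Finally we undo the restriction, as in [LMN93]. The expected Fourier weight of the restricted function above degree $2mD$ is
$$\sum_S\hat F(S)^2\Pr[S\text{ has more than }2mD\text{ live variables}].$$
The probability is at least $1/2$ when $|S|>k=\lceil4mD/p\rceil=O(m^9)$. Hence $\|F-F^{\le k}\|^2\le6\cdot2^{-m}$. Take $m=O(B+\log\frac1\delta)$. $\Box$

## 5 THE WAVE NORM OF SMALL SETS

Mansour bounds the sum of the absolute values of the coefficients at each level. For a majority this sum grows with $n$, so we use a different quantity.

**Definition 1** *Let $P_{k,v}(x)=\sum_{|S|=k}\prod_{i\in S}v_ix_i$. Let $N_k(f)$ be the infimum of $\sum_r|c_r|$ over all representations $f^{=k}=\sum_rc_rP_{k,v_r}$ with real vectors $\|v_r\|_2\le1$.*

**Lemma 5.1** *If $\|v\|_2\le1$, there is a $g$ with $\|P_{k,v}-g\|\le\delta$ and $\|g\|_{\rm w}\le(2^k/\delta)^{O(1)}$.*

**Proof:** For $z\in[0,1]$, the function
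$$Q_z=\prod_i(1+\mathrm izv_ix_i)=\sum_q(\mathrm iz)^qP_{q,v}$$
is a wave times $\prod_i(1+z^2v_i^2)^{1/2}\le\sqrt e$.

For $m\ge k$, let $c_0,\dots,c_m$ be the coefficients of $z^k$ in the Lagrange polynomials for the nodes $0,\frac1m,\dots,1$. Then
$$\sum_a|c_a|\le\sum_a\frac{(2m)^m}{a!\,(m-a)!}\le(4e)^m.$$
The function $g=\mathrm i^{-k}\sum_ac_aQ_{a/m}$ agrees with $P_{k,v}$ on all levels up to $m$. Since $\|P_{q,v}\|^2\le1/q!$, the error is at most $(4e)^m/\sqrt{m!}$. Take $m=O(k+\log\frac1\delta)$. $\Box$

We now use a restriction whose live variables are continuous. Let $\Lambda$ contain each index independently with probability $p$. Let $u$ agree with $x$ outside $\Lambda$, and have independent coordinates uniform on $[-1,1]$ inside $\Lambda$. For a soft intersection $F$ of width $B$, put $\tilde F(x)=E[F(u)\mid x]$.

**Lemma 5.2** $\|F-\tilde F\|^2\le8\sqrt p\,B^2$.

**Proof:** The function $V=\log H$ is convex, and $\nabla V$ lies in the convex hull of the $w_j$. Since $F=\exp(-e^V)$ is 1-Lipschitz in $V$ and lies in $[0,1]$, it suffices to bound $E|V(u)-V(x)|$.

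Let $x'$ be $x$ with fresh signs on $\Lambda$. For $z=u$ or $z=x'$, convexity gives $V(x)-V(z)\le\nabla V(x)\cdot(x-z)$. Given $x$, the right side has mean $p\nabla V(x)\cdot x$ and variance at most $2pB^2$. Also $E\max_j|w_j\cdot x|\le2B^2$. Thus
$$E\big(V(x)-V(z)\big)_+\le4\sqrt p\,B^2.$$

For the other direction, write $u=\sum_{q\ge1}2^{-q}x^{(q)}$, where the $x^{(q)}$ are independent copies of $x'$ given $x$ and $\Lambda$. Convexity, and the symmetry between $x$ and $x'$, give
$$E(V(u)-V(x))_+\le E(V(x')-V(x))_+=E(V(x)-V(x'))_+.\qquad\Box$$

**Lemma 5.3** *For $k\ge1$, $N_k(\tilde F)\le(k^2B/p)^k$.*

**Proof:** For a smooth function $\phi$ of one coordinate,
$$E[\phi(u_i)x_i]=(1-p)\frac{\phi(1)-\phi(-1)}2=\frac{1-p}p\,E[\phi'(u_i)1_{i\in\Lambda}].$$
So for $|S|=k$, the coefficient of $x^S$ in $\tilde F$ is $(\frac{1-p}p)^kE[\partial_SF(u)1_{S\subseteq\Lambda}]$.

The chain rule writes the $k$-th derivative tensor of $e^{-H}$ as
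$$\sum_{j_1,\dots,j_k}c_{j_1\dots j_k}(u)\,w_{j_1}\otimes\dots\otimes w_{j_k}.$$
A partition of $\{1,\dots,k\}$ into $q$ parts contributes at most $H^qe^{-H}\le k!$ to $\sum|c_{j_1\dots j_k}|$. This sum is therefore at most $k^kk!$. Each set $S$ arises from $k!$ ordered tuples. Hence $\tilde F^{=k}$ is an average of combinations, each of total weight at most $(k/p)^k$, of the polynomials
$$\sum_{i_1,\dots,i_k\in\Lambda\text{ distinct}}\ \prod_{q}w_{j_qi_q}x_{i_q}\;=\;E_\sigma\big[\sigma_1\cdots\sigma_k\,P_{k,v_\sigma}\big].$$
Here the $\sigma_q$ are independent signs, and $v_\sigma$ is $\sum_q\sigma_qw_{j_q}$ restricted to $\Lambda$. Since $\|v_\sigma\|_2\le kB$, the lemma follows. $\Box$

**Proof of Lemma 3.4:** Take $p=(\delta^2/32B^2)^2$, so that $\|F^{\le k}-\tilde F^{\le k}\|\le\delta/2$. By Lemma 5.3,
$$\sum_{q\le k}N_q(\tilde F)<N:=(k+2)(k^2B/p)^k.$$
Replace each $P_{q,v}$ in a representation of $\tilde F^{\le k}$ by its approximation from Lemma 5.1, with accuracy $\delta/(2N)$. The resulting wave norm is $(2^kN/\delta)^{O(1)}=(kB/\delta)^{O(k)}$. $\Box$

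## 6 SOFTENING AN INTERSECTION

**Proof of Lemma 3.5:** It suffices to obtain error $O(\varepsilon)$. In this section let
$$L=\log(s/\varepsilon),\qquad b=\lceil C_1L/\varepsilon^2\rceil,\qquad D=C_2bL^2.$$
Move the thresholds so that no $\ell_j$ vanishes on the cube. If $a_j$ has more than $D$ nonzero entries, scale $\ell_j$ so that $\sum_i\min(1,a_{ji}^2)=D$, and call it *long*. Otherwise scale it so that $|\ell_j|>L$ on the whole cube. Let $M(x)=\max_j\ell_j(x)$.

*We first show that $\Pr[|M|\le L]=O(\varepsilon)$.* A random partition and the Chernoff bound give $b$ buckets of variables such that every long $\ell_j$ has $\sum\min(1,a_{ji}^2)\ge D/2b$ in every bucket.

The contribution of one bucket to a long $\ell_j$ lies in $[-L,L]$ with probability $O(L\sqrt{b/D})\le1/2$. If the entries of size at least one carry half of the bucket's sum, this is the Erdős–Littlewood–Offord inequality. Otherwise it is the Berry–Esseen theorem for the smaller entries. By symmetry, the contribution is below $-L$ with probability at least $1/4$. So, except with probability $se^{-\Omega(b)}$, every long $\ell_j$ has at least $b/8$ such buckets.

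In that case, if $|M(x)|\le L$, the maximum is attained by a long constraint. Negating any one of its $b/8$ buckets makes $M>L$. Write $x$ as a uniform vector multiplied by one random sign per bucket. As a function of these $b$ signs, the event $M\le L$ is an intersection of $s$ halfspaces. Theorem 2.2 gives
$$\Pr[|M|\le L]\le se^{-\Omega(b)}+\tfrac8b\,O(\sqrt{b\log s})=O(\varepsilon).$$

*Next we remove the large weights.* Let $Q_j=\{i:|a_{ji}|>1\}$, so $|Q_j|\le D$. Write $\ell_j(x)=c_j(x_{Q_j})+t_j(x)$, where $t_j$ is linear in the other variables and has norm at most $\sqrt D$. Except with probability $O(\varepsilon)$, all $|t_j(x)|$ are at most $K=2\sqrt{DL}$. Put $K'=2K+2L+D$ and
$$H(x)=\sum_j\sum_{\sigma\in\{-1,1\}^{Q_j}}\exp\Big(\min(c_j(\sigma),K+L)+t_j(x)-K'\sum_{i\in Q_j}\frac{1-\sigma_ix_i}2\Big).$$
There are at most $s2^D$ terms, with gradients of norm at most $(1+K')\sqrt D$. So $e^{-H}$ has width $(\log s/\varepsilon)^{O(1)}$.

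Suppose all $|t_j(x)|\le K$. For each $j$, the terms with $\sigma\ne x_{Q_j}$ total at most $e^{-L}$. The remaining term lies between $\min(e^{\ell_j},e^L)$ and $e^{\ell_j}$. Thus $H\le2se^{-L}$ if $M<-L$, and $H\ge e^L$ if $M>L$. In both cases $|f-e^{-H}|=O(\varepsilon)$. $\Box$

## 7 NEARLY TIGHT CONSTRAINTS

We first show that a point is unlikely to be near a corner formed by many independent constraints. In the next two lemmas $\ell_1,\dots,\ell_s$ are real affine functions whose gradients satisfy $\|a_j\|_2\le1$, and $r\ge\max(200,\log2s)$ is an integer.

An $r$-tuple $J$ is *$\zeta$-independent* if each of its gradients is at distance at least $\zeta$ from the span of the earlier ones. Sums and maxima over $J$ range over these tuples. There are at most $e^{r^2}$ of them, and we may assume there is at least one. Put
$$\ell_J=\frac1r\sum_{j\in J}\ell_j,\qquad \mathcal C(\eta)=\Big\{z:\max_j\ell_j(z)\le\eta\ \text{ and }\ \max_J\ell_J(z)\ge-\eta\Big\}.$$

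**Lemma 7.1** *If $0<\eta\le\zeta^2/r^9$, the standard Gaussian measure of $\mathcal C(\eta)$ is at most $2e^{-r}$.*

**Proof:** Let $\beta=1/\eta$ and $\kappa=r^{-4}$. Consider the convex function
$$V(z)=\frac1\beta\log\sum_J\sum_{\sigma\in\{-1,1\}^J}\exp\Big(\beta\sum_{j\in J}\big(\tfrac1r+\kappa\sigma_j\big)\ell_j(z)\Big).$$
Draw $(J,\sigma)$ with probability proportional to its term. Then $\nabla V$ is the mean of $\sum_{j\in J}(\frac1r+\kappa\sigma_j)a_j$, and $\nabla^2V$ is $\beta$ times its covariance.

Fix $z\in\mathcal C(\eta)$. Since every $\beta\ell_j\le1$, we have $\sum_{j\in J}|\beta\ell_j|\le r(2-\beta\ell_J)$. The total weight of $J$ is therefore between $2^re^{\beta\ell_J}$ and $2^re^{1+\beta\ell_J/2}$. Some tuple has $\beta\ell_J\ge-1$. So the tuples with $\beta\ell_J<-4r^2$ have total probability at most $e^{2-r^2}\le1/2$.

For every other tuple, $|\kappa\beta\ell_j|\le1$ for all $j\in J$. Given such a $J$, the signs $\sigma_j$ are independent and have variance at least $0.4$. The conditional covariance is then at least $0.4\kappa^2\sum_{j\in J}a_ja_j^{\top}$. The Gram determinant of $J$ is at least $\zeta^{2r}$. A covariance dominates the average of the conditional covariances, and $\log\det$ is monotone and concave. Hence
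$$\log\det(I+\nabla^2V(z))\ge\frac r2\log(0.4\beta\kappa^2\zeta^2)\ge\frac r2\log(0.4r)\ge2r.$$

The map $z\mapsto z+\nabla V(z)$ is injective. Changing variables in the Gaussian integral gives
$$E\Big[\det(I+\nabla^2V)\exp\big(-z\cdot\nabla V-\tfrac12\|\nabla V\|_2^2\big)\Big]\le1.$$
We have $\|\nabla V\|_2\le2$. Outside a set of measure $2se^{-2r}\le e^{-r}$, we also have $|z\cdot\nabla V|\le2\max_j|a_j\cdot z|\le4\sqrt r$. The rest of $\mathcal C(\eta)$ thus has measure at most $e^{-2r+4\sqrt r+2}\le e^{-r}$. $\Box$

To carry an exponentially small bound over to the cube, we need a comparison with multiplicative error.

**Lemma 7.2** *Suppose also that $\|a_j\|_\infty\le\tau$ for all $j$, and let $\zeta=r^6\tau^{1/6}$. Then a uniform point of the cube lies in $\mathcal C(\tau^{1/3})$ with probability $O(e^{-r})$.*

**Proof:** If $\tau>1$ there are no independent tuples, so assume $\tau\le1$. Let $\lambda=\tau^{-1/3}$ and
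$$Z_1=\sum_Je^{\lambda\ell_J},\qquad Z_2=1+\sum_je^{\lambda\ell_j},\qquad\Phi=(Z_1/Z_2^2)^{1/r^2}.$$
Put $M_1=\max_J\ell_J$ and $M_2=\max(0,\max_j\ell_j)$. Then $\log\Phi$ is within $1$ of $\lambda(M_1-2M_2)/r^2$. Since $M_1\le M_2$ and $M_2\ge0$, we have $M_1-2M_2\le\min(M_1,-M_2)$. Consequently:

- $\Phi\le e$ everywhere;
- $\Phi\ge e^{-2}$ on $\mathcal C(1/\lambda)$;
- $\Phi\le e^{1-r}$ outside $\mathcal C(r^3/\lambda)$.

As $r^3/\lambda=\zeta^2/r^9$, Lemma 7.1 shows that the Gaussian mean of $\Phi$ is $O(e^{-r})$. It remains to compare it with the mean on the cube.

Every exponent in $Z_1$ or $Z_2$ has a gradient $w$ with $\sum_i|w_i|^3\le\lambda^3\tau=1$. In each of the two sums, average $|w_i|^3$ with weights proportional to the terms at $z$. Let $m_i(z)$ be the sum of the two averages, so that $\sum_im_i\le2$. The derivatives of $\log Z_1$ and $\log Z_2$ in $z_i$ are cumulants of $w_i$. Hölder's inequality therefore gives $|\partial_i^3\Phi|\le Cm_i\Phi$. Changing $z_i$ by $u$ changes $m_i\Phi$ by a factor of at most $e^{5|u|}$.

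Let the coordinates of $z$ be independent, each Gaussian with probability $p$ and a uniform sign otherwise. Put $\phi(p)=E\Phi(z)$. Then $\phi'(p)$ is the sum over $i$ of the change in expectation when coordinate $i$ is switched from a sign to a Gaussian. Expand around $z_i=0$. The first two moments agree, so the $i$-th change is at most
$$C\,E[(m_i\Phi)|_{z_i=0}]\le C'E[m_i\Phi]$$
in absolute value. Thus $|\phi'|\le2C'\phi$, and $\phi(0)=O(\phi(1))$. $\Box$

Lemma 7.2 does not distinguish nearly parallel normals. We separate them by projecting and rescaling, and then apply the lemma again. The following standard choice of basis keeps the coordinates small.

**Lemma 7.3** *Suppose a finite set of vectors lies within distance $\rho$ of a subspace of dimension at most $q$. Then it has a subset $J$ of size at most $q+1$ with the following property. Every vector $a$ in the set is a combination of $J$ with coefficients in $[-1,1]$, plus a vector $a^\perp$ orthogonal to $J$ with $\|a^\perp\|_2\le(q+1)\rho$.*

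**Proof:** If the rank is at most $q+1$, take a basis of maximum volume and use Cramer's rule. Otherwise take $q+1$ vectors of maximum volume. Let $h_j$ be the distance of the $j$-th from the span of the others. The projections of these vectors on the subspace are linearly dependent. Dividing the dependence by its largest coefficient shows that some $h_j\le(q+1)\rho$.

Replacing the $j$-th vector by $a=\sum_ic_ia_i+a^\perp$ multiplies the volume by $(c_j^2+\|a^\perp\|_2^2/h_j^2)^{1/2}$. By maximality this is at most one for every $j$. $\Box$

**Proof of Lemma 3.6:** Consider only points $x$ that satisfy all the constraints. Call $a_j$ *near* if $\ell_j(x)\ge-\eta$. Define $q_0=0$, $R_0=\sqrt n$ and
$$r_u=3L(q_u+1),\qquad q_{u+1}=q_u+1+r_u,\qquad R_{u+1}=r_u^7R_u^{5/6}.$$
Say that $x$ has *property $u$* if its near vectors lie within distance $W\eta R_u$ of a subspace of dimension at most $q_u$. Property $0$ always holds. We bound the probability that property $u$ holds and property $u+1$ fails.

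If $x$ has property $u$, apply Lemma 7.3 to its near vectors to get a set $J$. Put $\Gamma=(q_u+1)W\eta R_u$ and $\tau=2/R_u$. Every near vector satisfies
$$\|a_j^\perp\|_2\le\Gamma,\qquad\|a_j^\perp\|_\infty\le(q_u+2)W\le\tau\Gamma.\tag{2}$$

There are at most $e^{L(q_u+1)}$ choices of $J$ together with the integer values $(a_j\cdot x)_{j\in J}$. Fix one choice. For each $j$ satisfying (2), let $\ell_j'$ be the affine function with gradient $a_j^\perp/\Gamma$ that agrees with $\ell_j/\Gamma$ on the inputs having these values. The family $\{\ell_j'\}$ depends only on the choice.

Apply Lemma 7.2 to this family, on the whole cube, with $r_u$ in place of $r$. Since we do not condition on the values, we need no information about the distribution of the inputs that have them. The union of the exceptional sets over all choices has measure $O(e^{-2L(q_u+1)})$.

Suppose $x$ lies outside this union, and take the choice made at $x$. All $\ell_j'(x)\le0$, and every near index has
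$$\ell_j'(x)\ge-1/R_u\ge-\tau^{1/3}.$$
So the near indices contain no $\zeta$-independent $r_u$-tuple, where $\zeta=r_u^6\tau^{1/6}$. Greedy selection then gives fewer than $r_u$ vectors whose span is within distance $\zeta\Gamma$ of every near $a_j^\perp$. Add the span of $J$. Since $\zeta\Gamma\le W\eta R_{u+1}$, property $u+1$ holds.

The total measure of the exceptional sets is $O(e^{-2L})\le e^{-L}$. Finally, $q_u+1\le(5L)^u$ for all $u$, and $r_u\le(5L)^t$ for $u<t$. So $q_t\le(5L)^t$ and $R_t\le(5L)^{42t}n^{(5/6)^t}$, as required. $\Box$

## 8 THE LEARNING ALGORITHM

We do not search for a correlated wave. Following [CPF+10, BBK+24], we build a small subspace that retains its correlation, one variable at a time.

**Lemma 8.1** *Given queries to $u:\{-1,1\}^n\to[-1,1]$, one can find in time $\mathrm{poly}(n,1/\gamma)$ an efficiently computable real function $v$ with $\|v\|=1$. If some wave has $|E[ue_\xi]|\ge\gamma$, then with high probability $E[uv]\ge\gamma/4$.*

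**Proof:** Let $\tau=\gamma^2/(12n^2)$, and let $V_0$ be the constants. Given a real space $V_{i-1}$ of functions of $x_1,\dots,x_{i-1}$, with an orthonormal basis, put $V_i'=V_{i-1}\oplus x_iV_{i-1}$. On $V_i'$ consider the quadratic form
$$Q_i(v)=E_{x_{>i}}\big(E_{x_{\le i}}[uv]\big)^2.$$
By Bessel's inequality its trace is at most one. Its matrix entries are $E[u(a,z)v(a)\,u(a',z)v'(a')]$, for independent prefixes $a,a'$ and a common suffix $z$. The variable being averaged has second moment at most one. So polynomially many queries estimate the matrix to within $\tau$ in operator norm.

Let $V_i$ be spanned by the eigenvectors of the estimate with eigenvalue at least $2\tau$. Then $\dim V_i\le1/\tau$, and $Q_i(v)\le3\tau\|v\|^2$ on the orthogonal complement of $V_i$ in $V_i'$. The basis of $V_i$ can be evaluated by multiplying $i$ small matrices.

Let $\Pi_i$ project onto $V_i$ in the first $i$ variables and act as the identity in the others. A wave is a product over the coordinates. So $(\Pi_{i-1}-\Pi_i)e_\xi$ is a complex vector of norm at most one from that complement, times a wave in $x_{>i}$. Its correlation with $u$ is at most $\sqrt{3\tau}$. Summing over $i$ gives
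$$\|\Pi_nu\|\ge|E[u\,\Pi_ne_\xi]|\ge\gamma-n\sqrt{3\tau}=\gamma/2.$$
Estimate the coefficients of $\Pi_nu$ by sampling, and normalize. $\Box$

**Proof of Lemma 3.7:** We use the potential of [KK09]. Let $\phi(z)=1-z$ for $z\le0$, and $\phi(z)=e^{-z}$ for $z>0$. Maintain a real function $G$, initially zero, and put
$$h=\mathrm{sign}(G),\qquad\omega=-\phi'(yG),\qquad u=\omega y.$$
Then $0\le\omega\le1$, and $\omega=1$ wherever $h\ne y$.

In each iteration there are two candidates $v$: the output of Lemma 8.1, and $-h$. Estimate $E[uv]$ for both to within $\gamma/12$. If neither estimate reaches $\gamma/6$, output $h$. The required inequalities then hold.

Otherwise add $\gamma v/12$ to $G$, for a candidate that passed. Since $\phi'$ is 1-Lipschitz and $\|v\|=1$, the potential $E\phi(yG)$ falls by at least $\gamma^2/288$. It starts at one and stays nonnegative, so there are $O(1/\gamma^2)$ iterations. Each adds a polynomial number of gates to the circuit for $G$, and none of these gates refers to $y$. $\Box$

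## A LOWER BOUNDS

We first show that parities cannot replace waves in Theorem 3.1, even for a read-once intersection.

Let $h$ be the indicator of $x_1+\dots+x_m>\theta$. Put $p=Eh$ and $s=\lfloor1/p\rfloor$, and suppose that $s$ is large and $m\ge s$. Let $f$ be the product of $s$ copies of $1-h$ on disjoint blocks, so that $n=ms\le m^2$.

**Theorem A.1** *Any function that $0.1$-approximates $f$ has $n^{\Omega(\log s)}$ nonzero Fourier coefficients.*

**Proof:** The total Fourier weight of $f$ is $1/e+o(1)$. For $\rho=1-10/\log s$, hypercontractivity applied to $h$ gives
$$\sum_S\rho^{|S|}\hat f(S)^2\le\big(1-2p+p^{2/(1+\rho)}\big)^s\le0.14.$$
So the levels up to $k=(\log s)/200$ carry weight at most $0.15$. By Theorem 2.2, the levels above $\sqrt m$ carry weight $o(1)$. The levels in between therefore carry weight at least $0.2$.

By symmetry within the blocks, each coefficient on these levels is repeated at least $m^{k/2}$ times, so its square is at most $m^{-k/2}$. An approximation must use at least $0.1\,m^{k/2}$ of them. $\Box$

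With waves, the exponent in Theorem 3.1 at constant error is optimal up to the factor $\log\log s$.

**Theorem A.2** *For arbitrarily large $s$, there is an intersection of at most $s$ halfspaces such that every $g$ that $1/9$-approximates it has $\|g\|_{\rm w}\ge s^{1/4}/6$.*

**Proof:** On $n$ variables, $f=(1+\mathrm{IP})/2$ is a CNF with at most $s=2^n$ clauses, and $E[f\cdot\mathrm{IP}]\ge1/2$. Hence $|E[g\cdot\mathrm{IP}]|\ge1/6$. Every wave has correlation at most $2^{-n/4}$ with $\mathrm{IP}$. $\Box$
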